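# Which modal-sets can be estimated consistently?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Kpotufe estimate modal-sets of any shape, for any continuous density, provided a tuning parameter lies in a range that depends on the density. We show that no method can remove this proviso. Even for unimodal densities, held fixed as $n\to\infty$, no estimator of a modal-set in the unit cube has a smaller worst-case limiting Hausdorff error than the center of the cube. If $L$ guesses are allowed, the optimal limiting error in the max-norm is exactly $1/(2\lfloor L^{1/d}\rfloor)$, in every dimension $d\ge2$.

We then determine what prior knowledge restores consistency. We characterize all families of shapes, and all families of moduli of continuity, that admit a consistent estimator. For families of manifolds we find the exact number of guesses required, with or without Sobolev-type regularity.

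## 1 Introduction

A unique point-mode of a continuous, compactly supported density is easy to estimate consistently: maximize any uniformly consistent density estimate. Nothing further need be known about the density.

Jiang and Kpotufe [1] extended mode estimation to *modal-sets*, connected sets on which the density is constant and locally maximal. Their motivating example is a ring of high density in noisy data. Their procedure, M-cores, recovers modal-sets of any shape and dimension, and requires no smoothness beyond continuity. However, its number of neighbors $k$ must be *admissible*, and the admissible range depends on the unknown density. It is natural to hope that a data-driven $k$, or another procedure, would make modal-sets as universally estimable as point-modes.

We show that this is impossible, and we locate the boundary of what is possible.

- For arbitrary shapes we compute the best limiting error exactly (Theorem 1). With a single guess, the data do not help in the worst case.
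- For families such as manifolds, the only obstruction is that members can converge to a proper subset of a low-dimensional member. The number of guesses needed is the depth to which this can be iterated (Theorem 2). For instance, circles of radius at least 1 can be estimated, while no finite number of guesses suffices for all circles.
- For completely general families of shapes we give a necessary and sufficient condition for consistency (Theorem 3).
- A union of classes defined by moduli of continuity admits a consistent estimator only if one modulus dominates them all (Theorem 4). In that case a deterministic $k$ is already admissible, so in this direction the guarantee of [1] cannot be extended.

Our lower bounds concern one density that stays fixed as $n$ grows. This is stronger than a minimax bound, where the density may change with $n$. The minimax risk over continuous densities does not vanish even for point-modes, so it cannot distinguish between shapes.

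### Related Work

• Point-mode estimation goes back to Parzen [2]. Optimal and adaptive rates under power-type conditions are given in [3, 4], and in [5] for several modes of a piecewise Hölder density. Level sets at a given level are estimated adaptively in [6], under conditions that exclude thin pieces. For modal-sets of general shape, the broadest guarantee we know is that of [1]. We know of no earlier result on whether one procedure can be consistent under continuity alone.

• A standard way to estimate a set of maximizers is to keep all near-maximizers of an empirical criterion [7, 8]. This needs a known rate for the criterion, which density estimation lacks [9]. The lack of a rate does not by itself rule out consistency, as our positive results show.

• Statistically invisible perturbations underlie Donoho's impossibility results for confidence statements [10]. Consistent estimation and testing have abstract topological criteria [11, 12], and many classes of densities are examined in [13]. Theorem 3 is in the spirit of [12], but its condition involves only the geometry of the shapes.

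• We borrow ideas from language identification in the limit. Lemma 1 adapts the locking sequences of Blum and Blum [14]. The subset obstruction parallels Angluin's condition [15], and its iteration parallels the characterization of list identification in [16]. Lemma 5 uses a standard argument on the pointwise regularity of Besov functions [17].

## 2 Overview of Results

### 2.1 Basic Setup and Definitions

Throughout, $d\ge2$ and $|\cdot|$ is the max-norm on $\mathbb R^d$. We write $d_H$ for the Hausdorff distance and $B(S,v)=\{x:\operatorname{dist}(x,S)\le v\}$. Dyadic cubes have side at most 1.

**Definition 1.** A **shape** is a nonempty compact connected set. A **hill** is a continuous, compactly supported function $f\ge0$, $f\not\equiv0$, such that $\{f\ge\lambda\}$ is connected for all $0<\lambda\le\max f$. Its **top** is the shape $M(f)=\operatorname{argmax}f$.

A density that is a hill satisfies Assumption 1 of [1], and its top is its only modal-set. Our lower bounds therefore apply to the setting of [1]. Our upper bounds never use the connectedness of the lower level sets. We write $P_f$ for the law of an i.i.d. sample from $f/\int f$.

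**Definition 2.** For $0<s\le1$ and $1\le p<\infty$, let
$$\|f\|_{s,p}=\|f\|_\infty+\sup_{t\ne0}|t|^{-s}\|f(\cdot+t)-f\|_{L^p},$$
and let $\|f\|_{0,p}=\|f\|_\infty$. For a family $\mathcal S$ of shapes, $\mathcal F_{s,p}(\mathcal S)$ is the set of densities $f$ that are hills with $\|f\|_{s,p}<\infty$ and $M(f)\in\mathcal S$.

The main case is $s=0$, which means continuity alone and is written $\mathcal F_0(\mathcal S)$. For $s=1$ and $p>1$ the extra condition is $f\in W^{1,p}$.

**Definition 3.** An **$L$-guess procedure** maps a sample of size $n$, measurably, to a list $\widehat{\mathcal M}_n$ of at most $L$ nonempty compact sets. It has **accuracy** $\epsilon$ on a class if, for every $f$ in the class and every $\epsilon'>\epsilon$,
$$P_f\Big(\min_{A\in\widehat{\mathcal M}_n}d_H(A,M(f))\le\epsilon'\Big)\to1 .$$
It is **consistent** if it has accuracy 0. An **estimator** is a 1-guess procedure.

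No uniformity in $f$ is required. All our upper bounds in fact hold almost surely.

### 2.2 The Estimators

Let $\hat f_n$ be the histogram on dyadic cubes of side $h_n=2^{-j_n}$, where $j_n=\lfloor(\log_2n)/(4d)\rfloor$. Let $\bar f_j$ be the function that averages $f$ over each dyadic cube of side $2^{-j}$. Since $h_n^{-d}\le n^{1/4}$, Hoeffding's inequality and the Borel–Cantelli lemma give, almost surely,
$$\|\hat f_n-\bar f_{j_n}\|_\infty=O(n^{-1/5}),\qquad\text{and hence}\qquad\|\hat f_n-f\|_\infty\to0. \tag{1}$$
Let $\widehat A_n$ be the closure of $\{\hat f_n>0\}\cap\{\hat f_n\ge\max\hat f_n-\tau_n\}$, with $\tau_n=1/\log n$.

**Algorithm 1 (ranked cubes).** Cut $[0,1]^d$ into $q^d$ equal closed cubes $Q$, and rank them by decreasing $\sup_Q\hat f_n$. For $i=1,\dots,q^d$, the $i$th guess is the set of centers of the first $i$ cubes.

**Algorithm 2 (fitting a shape from $\mathcal S$).** Fix a countable $d_H$-dense subset of $\mathcal S$. Return its first member that minimizes over this subset, up to $1/n$,
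$$\Phi_n(S)=\sup_{x\in\widehat A_n}\operatorname{dist}(x,S)+\big(\max\hat f_n-\inf_S\hat f_n\big).$$

Neither algorithm uses $s$ or $p$.

### 2.3 Consistency and Its Limits

**Main theorems.** We begin with no information on the shape.

**Theorem 1.** *Let $\mathcal S$ be the family of all shapes in $[0,1]^d$. Let $s=0$, or more generally $sp\le d-1$. The smallest accuracy of an $L$-guess procedure on $\mathcal F_{s,p}(\mathcal S)$ is*
$$\frac1{2\lfloor L^{1/d}\rfloor}.$$
*It is attained by Algorithm 1 with $q=\lfloor L^{1/d}\rfloor$.*

For $L=1$ the value is $1/2$, attained by always returning the center of the cube.

**Remark 1.** Theorem 1 does not contradict [1], where $k$ may depend on $f$. It shows that, under any rule for choosing $k$ from the data, the first $L$ sets returned by M-cores fail to be consistent for some continuous unimodal density.

The next result separates shapes on which $f$ can be raised invisibly from shapes on which it cannot.

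**Definition 4.** Fix $(s,p)$. A shape $S$ is **thin** if $\operatorname{vol}(S)=0$ and $\operatorname{vol}B(S,v)=O(v^{sp})$ as $v\to0$. It is **thick** if each of its nonempty relatively open subsets contains a ball of $\mathbb R^d$ or has Hausdorff dimension greater than $d-sp$.

A compact connected $C^1$ submanifold of dimension $m$, with or without boundary, is thin if $m<d$ and $m\le d-sp$. Otherwise it is thick.

**Definition 5.** Let $\mathcal S'$ be the set of thin $M\in\mathcal S$ such that some sequence in $\mathcal S$ converges in $d_H$ to a proper compact subset of $M$. Constant sequences are allowed. Put $\mathcal S^{(0)}=\mathcal S$ and $\mathcal S^{(i+1)}=(\mathcal S^{(i)})'$.

**Theorem 2.** *Suppose every member of $\mathcal S$ is thin or thick. A consistent $L$-guess procedure on $\mathcal F_{s,p}(\mathcal S)$ exists if and only if $\mathcal S^{(L)}=\emptyset$. In that case one is obtained by running Algorithm 2 on each nonempty layer $\mathcal S^{(i)}\setminus\mathcal S^{(i+1)}$.*

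A general shape may mix thin and thick parts, or have positive volume and no interior. To treat all families, we replace thinness by a property of collections of shapes.

**Definition 6.** A collection $\mathcal A$ of shapes is **porous off** $S$ if it contains a sequence $(M_j)$, repetitions allowed, with the following property. For every $\delta>0$ there is $c_\delta<1$ such that
$$\limsup_j\operatorname{vol}(M_j\cap Q)\le c_\delta\operatorname{vol}(Q)$$
for all dyadic cubes $Q$ disjoint from $B(S,\delta)$.

Let $\mathcal A\subseteq\mathcal S$, and let $V$ be a bounded open set containing every member of $\mathcal A$. The **shadow** of $(\mathcal A,V)$ is
$$\{S\in\mathcal S:\ S\subset V,\ \mathcal A\text{ is porous off }S\}.$$
It contains $\mathcal A$.

**Theorem 3.** *Let $\mathcal S$ be any family of shapes. A consistent estimator on $\mathcal F_0(\mathcal S)$ exists if and only if, for every $\epsilon>0$, there are countably many pairs $(\mathcal A_i,V_i)$ with $\bigcup_i\mathcal A_i=\mathcal S$ whose shadows have $d_H$-diameter at most $\epsilon$.*

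**Corollary 1.** *Let $\mathcal S$ be countable. A consistent estimator on $\mathcal F_0(\mathcal S)$ exists if and only if there are no $M,S_1,S_2,\ldots\in\mathcal S$ such that $\operatorname{vol}(M\setminus S_j)=0$ for all $j$ and $S_j$ converges to a proper compact subset of $M$.*

We next allow all shapes and restrict the density. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at 0. Let
$$\|f\|_\omega=\|f\|_\infty+\sup_{x\ne y}\frac{|f(x)-f(y)|}{\omega(|x-y|)}.$$

**Theorem 4.** *Let $\Omega$ be a nonempty set of moduli. Consider all densities that are hills with $\|f\|_\omega<\infty$ for some $\omega\in\Omega$. A consistent estimator on this class exists if and only if there is a function $\omega^*$ such that, as $t\to0$, $\omega^*(t)\to0$ and $\omega(t)=O(\omega^*(t))$ for each $\omega\in\Omega$.*

**Remark 2.** For such a density, $k$ is admissible in the sense of [1] for large $n$ if $k/\log n\to\infty$ and $\omega((k/n)^{1/d})=o(\sqrt{(\log n)/k})$. Given $\omega^*$, this holds for all $\omega\in\Omega$ when $k/\log n$ grows slowly enough. So the guarantee of [1] already covers every union of modulus classes on which consistency is possible.

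Finally, [1] prunes false modal-sets under a Hölder assumption. Continuity cannot replace that assumption.

**Proposition 1.** *No estimator of the number of modal-sets is consistent for all continuous, compactly supported densities whose modal-sets are one or two points.*

## 3 Analysis Overview

The lower bounds proceed in three steps.

- *Locking.* Suppose a procedure is consistent whenever the top is $M$. Then from some sample size on, it reports $M$ on a whole window of densities whose tops merely surround $M$.
- *Hiding.* If $M$ is thin, a ridge of negligible mass makes any density in a smaller window surround $M$. So the procedure reports $M$ throughout that window, whatever the true top.
- *Descent.* Inside that window we lock a smaller shape, and repeat. Each locked shape uses up one guess.

Let $\|\cdot\|$ be $\|\cdot\|_{s,p}$ or $\|\cdot\|_\omega$. Let $\mathcal H$ be either the class of Lipschitz hills or its countable subclass of **rational** hills. The latter are those built from affine functions with rational coefficients by finitely many sums, maxima and minima.

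**Definition 7.** A hill $g$ **covers** a shape $M$ if $M\subset\operatorname{int}M(g)$. For $g\in\mathcal H$ and $\eta>0$, the **window** with base $g$ is
$$\langle g,\eta\rangle=\{g+b:\ b\in\mathcal H,\ \operatorname{supp}b\subseteq M(g),\ \|b\|<\eta\}.$$
A window $\langle g',\eta'\rangle$ **refines** it if $g'\in\langle g,\eta\rangle\cup\{g\}$ and $\|g'-g\|+\eta'\le\eta$.

By Appendix A, windows are nonempty subsets of $\mathcal H$. Refinement is transitive, and it shrinks both the window and the top of the base. Below, $E_n$ denotes an event determined by the first $n$ observations.

**Lemma 1 (Locking).** *Let $M$ be a shape and $\alpha>0$. Suppose $P_f(E_n)\to1$ for every hill $f$ with $\|f\|<\infty$ and $M(f)=M$. Then every window whose base covers $M$ has a refinement $\langle g,\eta\rangle$, with $g$ covering $M$, such that for some $N$,*
$$P_f(E_n)\ge1-\alpha\quad\text{for all }n\ge N\text{ and all }f\in\langle g,\eta\rangle\text{ that cover }M. \tag{2}$$

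**Lemma 2 (Hiding).** *In Lemma 1, use Lipschitz hills and the norm $\|\cdot\|_{s,p}$ with $sp\le d-1$. If $M$ is thin, the refinement can be chosen so that (2) holds for all $f\in\langle g,\eta\rangle$, whether or not they cover $M$.*

Both lemmas are proved in Appendix B. They give Theorem 1 directly.

*Proof of Theorem 1.* Let $q=\lfloor L^{1/d}\rfloor$.

For the upper bound, a closed cube $Q$ meets $M(f)$ exactly when $\max_Qf=\max f$. By (1), these cubes are eventually ranked before all others. The set of their centers is then one of the guesses, and it is within $1/(2q)$ of $M(f)$.

For the lower bound, the grid $\{0,1/q,\dots,1\}^d$ has at least $L+1$ points. Choose distinct grid points $x_0,\dots,x_L$ such that consecutive ones differ by $1/q$ in a single coordinate. Let $\Gamma_i$ be the polygonal path through $x_0,\dots,x_i$. These shapes are thin and nested. For $i<j$ we have $d_H(\Gamma_i,\Gamma_j)\ge\operatorname{dist}(x_j,\Gamma_i)\ge1/q$.

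Suppose a procedure has accuracy less than $\epsilon'$, where $\epsilon'<1/(2q)$. Let $E_n^i$ be the event that some guess is within $\epsilon'$ of $\Gamma_i$. Start from a window whose base covers $\Gamma_L$. Apply Lemma 2 successively to $\Gamma_L,\Gamma_{L-1},\dots,\Gamma_0$, with $\alpha=1/(L+2)$. This is possible because a base that covers $\Gamma_i$ also covers $\Gamma_{i-1}$.

For any $f$ in the last window and all large $n$, the $L+1$ events $E_n^i$ occur together with positive probability. But no guess is within $\epsilon'$ of two different $\Gamma_i$, and there are only $L$ guesses. ∎

The remaining results are proved in Appendices C–E.

## 4 Examples

Under continuity alone, Theorem 2 gives the following.

| Family of shapes | Guesses needed |
|---|---|
| Points, and closures of bounded connected open sets | 1 |
| Circles of radius at least 1 | 1 |
| Points, and one fixed circle | 2 |
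| Points, and round spheres of radius at least 1 and dimension $1,\dots,d-1$ | $d$ |
| All circles, or all segments of positive length | No finite number |

In the fourth row, a limit of $m$-spheres is an $m$-sphere, and it can be a proper subset only of a sphere of higher dimension. So for $i\ge1$, $\mathcal S^{(i)}$ consists of the spheres of dimension at least $i$. In the last row, small members converge to a point of any given member, so $\mathcal S'=\mathcal S$.

**Regularity.** On $\mathcal F_{s,p}$, the fourth family needs exactly $1+\max\{0,\min\{d-1,\lfloor d-sp\rfloor\}\}$ guesses.

Now take all compact connected $m$-dimensional $C^1$ submanifolds, where $1\le m<d$. One guess suffices if $sp>d-m$, and otherwise no finite number does. Thus for continuous densities in $W^{1,2}(\mathbb R^3)$, modal surfaces can be estimated and modal rings cannot.

If $sp>d-1$, every shape other than a point is thick. Indeed, the distance from a point of a relatively open piece maps that piece onto a set containing an interval, so the piece has dimension at least 1. All shapes can then be estimated with one guess. The range $sp\le d-1$ in Theorem 1 is therefore exact.

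**An uncountable family.** For $t\in\mathbb R$, let $S_t$ be the cube $[0,1]^d+te_1$, with a unit segment attached outward in direction $e_2$ when $t$ is irrational. By Corollary 1, every countable subfamily admits a consistent estimator.

The whole family does not. In any decomposition as in Theorem 3, Baire's theorem gives an $\mathcal A_i$ whose irrational parameters are dense in an open interval. Take one of them, $t_0$, in that interval. The shadow contains $S_{t_0}$ and also $S_t$ for all rational $t$ near $t_0$, so its diameter is at least 1. Hence the condition in Corollary 1 cannot replace that of Theorem 3.

**Conclusion**

Under continuity alone, points and solid regions can be estimated with no prior knowledge. The low-dimensional structures that motivate modal-sets require information about the shape or the density, and Theorems 2–4 say how much. We have not determined when $L\ge2$ guesses suffice for families with members that are neither thin nor thick.

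## A Supporting Lemmas

Each of our norms dominates $\|\cdot\|_\infty$ and is finite on compactly supported Lipschitz functions. Each is countably subadditive and satisfies $\|\max(b,b')\|\le\|b\|+\|b'\|$.

For a shape $S$ and $v>0$, define
$$\phi_{S,v}=\big(1-\operatorname{dist}(\cdot,S)/v\big)_+,\qquad \chi_{S,v}=\min\big\{1,\big(2-\operatorname{dist}(\cdot,S)/v\big)_+\big\}.$$
Both are $(1/v)$-Lipschitz hills. The first has top $S$ and support $B(S,v)$. The second has top $B(S,v)$ and support $B(S,2v)$. They are rational when $v$ is rational and $S$ is a finite union of axis-parallel rational boxes, possibly degenerate.

**Lemma 3 (Stacking).** *Let $b_0,b_1,\dots$ be a finite or infinite sequence of hills with $\operatorname{supp}b_{k+1}\subseteq M(b_k)$ and $\sum_k\|b_k\|_\infty<\infty$. Then $f=\sum_kb_k$ is a hill with top $\bigcap_kM(b_k)$.*

*Proof.* The sum is continuous and compactly supported. Let $a_k=\sum_{i\le k}\max b_i$ and $a_{-1}=0$. For $a_{k-1}<\lambda\le a_k$ we have $\{f\ge\lambda\}=\{b_k\ge\lambda-a_{k-1}\}$, which is connected. The top is $\bigcap_kM(b_k)$, and a decreasing intersection of shapes is a shape. ∎

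We will often use the following consequence.

*Shrinking.* If $g\in\mathcal H$ covers $M$, then for all $\eta,v>0$ some $g'\in\langle g,\eta\rangle$ covers $M$ and has $M(g')\subseteq B(M,v)$. Indeed, take $g'=g+a\chi_{R,w}$, where $R$ is the union of the closed dyadic cubes of a small side that meet $M$, and $a,w$ are small rationals. For small $\eta'$, the window $\langle g',\eta'\rangle$ refines $\langle g,\eta\rangle$.

**Lemma 4 (Continuity).** *Let $f_j\ge0$ be uniformly bounded and supported in one compact set. Suppose $f_j\to f$ weak-$*$ in $L^\infty$, with $\int f>0$. Then $P_{f_j}(E_n)\to P_f(E_n)$ for each fixed $n$. In particular, this holds if $f_j\to f$ in $L^1$.*

*Proof.* The normalizing constants converge. The products $f_j^{\otimes n}$ are uniformly bounded, and they converge when integrated against any product of $L^1$ functions. Such products span a dense subspace of $L^1(\mathbb R^{dn})$. So $f_j^{\otimes n}\to f^{\otimes n}$ weak-$*$, and we may integrate over the part of $E_n$ in the common support. ∎

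## B Locking and Hiding Results

*Proof of Lemma 1.* Let $\langle g_0,\eta_0\rangle$ be the given window, and suppose no refinement works. We construct successive refinements $\langle g_k,\eta_k\rangle$ whose bases cover $M$.

Given the $k$th, there are $n_k\ge k$ and $f_k\in\langle g_k,\eta_k\rangle$ covering $M$ with $P_{f_k}(E_{n_k})<1-\alpha$. Choose $\eta_{k+1}>0$ so small that:

- $\|f_k-g_k\|+2\eta_{k+1}\le\eta_k$;
- $P_f(E_{n_k})<1-\alpha$ for every $f\ge0$ supported in $\operatorname{supp}g_0$ with $\|f-f_k\|_\infty\le2\eta_{k+1}$.

The second requirement can be met by Lemma 4. By shrinking, choose $g_{k+1}\in\langle f_k,\eta_{k+1}\rangle$ covering $M$, with top inside $B(M,2^{-k})$. Then $\|g_{k+1}-g_k\|\le\eta_k-\eta_{k+1}$, so $\langle g_{k+1},\eta_{k+1}\rangle$ is a refinement.

By Lemma 3, $f=\lim_kg_k$ is a hill with top $M$. Summing the increments gives $\|f-g_{k+1}\|\le\eta_{k+1}$. Hence $\|f\|<\infty$ and $\|f-f_k\|_\infty\le2\eta_{k+1}$. So $P_f(E_{n_k})<1-\alpha$ for every $k$, contrary to the hypothesis. ∎

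*Proof of Lemma 2.* Take $\langle g,\eta\rangle$ and $N$ from Lemma 1. Choose $0<w\le1$ with $B(M,3w)\subseteq M(g)$. For any shape $\Gamma$,
$$\|\chi_{\Gamma,v}(\cdot+t)-\chi_{\Gamma,v}\|_{L^p}^p\le2\operatorname{vol}B(\Gamma,2v)\,\min\{1,|t|/v\}^p\le2\operatorname{vol}B(\Gamma,2v)\,(|t|/v)^{sp}.$$
Since $M$ is thin and $sp\le d-1$, there is a constant $C$ such that $\|\chi_{M\cup\sigma,v}\|\le C$ for all $v\le w$ and all segments $\sigma$ of length at most $w$ that meet $M$.

Consider any $f=g+b\in\langle g,\eta/(1+C)\rangle$ with $M(f)\subseteq B(M,w)$. Join a point of $M(f)=M(b)$ to $M$ by such a segment $\sigma$, and put
$$b_v=\max\{b,\ \|b\|_\infty\,\chi_{M\cup\sigma,v}\},\qquad 0<v\le w.$$
Each level set of $b_v$ is a union of two intersecting connected sets, so $b_v$ is a Lipschitz hill. It is supported in $M(g)$, and $\|b_v\|\le(1+C)\|b\|<\eta$. Moreover $g+b_v$ covers $M$. Thus (2) applies to $g+b_v$.

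The set $M\cup\sigma$ has volume zero, so $b_v\to b$ in $L^1$ as $v\to0$. Lemma 4, applied for each fixed $n\ge N$, gives $P_f(E_n)\ge1-\alpha$.

Finally, by shrinking, refine $\langle g,\eta/(1+C)\rangle$ to a window whose base covers $M$ and has top inside $B(M,w)$. Every member of this window is of the form just considered. ∎

## C Theorem 2

### Upper bound

**Lemma 5.** *Let $f\in\mathcal F_{s,p}(\{M\})$. Almost surely, $\sup_{x\in\widehat A_n}\operatorname{dist}(x,M)\to0$. If $M$ is thick, then also $d_H(\widehat A_n,M)\to0$.*

*Proof.* By (1), $\inf_{\widehat A_n}f\to\max f$. Continuity and compact support give the first claim.

Call $x\in M$ *good* if $|\bar f_j(x)-f(x)|=O(2^{-j\kappa})$ for some $\kappa>0$. For such $x$, (1) gives $\hat f_n(x)\ge\max f-o(\tau_n)$, while $\max\hat f_n\le\max f+o(\tau_n)$. So $x\in\widehat A_n$ eventually. By compactness, it suffices to show that every nonempty relatively open $U\subseteq M$ contains a good point.

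If $U$ contains a ball, its center is good. Otherwise $s>0$ and $\dim_HU>d-sp$. Jensen's inequality gives
$$\|f-\bar f_j\|_{L^p}^p\le2^{jd}\int_{|t|\le2^{-j}}\|f(\cdot+t)-f\|_{L^p}^p\,dt=O(2^{-jsp}).$$
Hence $|\bar f_{j+1}-\bar f_j|>2^{-j\kappa}$ on only $O(2^{j(d-sp+\kappa p)})$ dyadic cubes of side $2^{-j-1}$. The points that lie in infinitely many of these cubes form a set of Hausdorff dimension at most $d-sp+\kappa p$. This set is empty if that number is negative.

For small $\kappa$, some $x\in U$ therefore lies in only finitely many of the cubes. Since $\bar f_j(x)\to f(x)$, summing the increments shows that $x$ is good. ∎

First suppose $\mathcal S'=\emptyset$. Let $M=M(f)$, and let $\widehat M_n$ be the output of Algorithm 2. Put
$$\Psi_n(S)=\sup_{x\in\widehat A_n}\operatorname{dist}(x,S)+\big(\max f-\min_Sf\big).$$
This is continuous in $S$, and $|\Phi_n-\Psi_n|\le2\|\hat f_n-f\|_\infty$. Lemma 5 gives $\Psi_n(M)\to0$. Therefore $\Psi_n(\widehat M_n)\to0$ almost surely.

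The second term of $\Psi_n$ forces $\sup_{x\in\widehat M_n}\operatorname{dist}(x,M)\to0$. The nonempty compact subsets of a compact set form a $d_H$-compact space, so every subsequence of $(\widehat M_n)$ has a limit point $K\subseteq M$. If $M$ is thin, then $K=M$ because $\mathcal S'=\emptyset$. If $M$ is thick, the first term of $\Psi_n$ and Lemma 5 give $K\supseteq M$. In both cases $\widehat M_n\to M$.

In general, each layer $\mathcal T=\mathcal S^{(i)}\setminus\mathcal S^{(i+1)}$ satisfies $\mathcal T'\subseteq\mathcal T\cap\mathcal S^{(i+1)}=\emptyset$. If $\mathcal S^{(L)}=\emptyset$, the layers with $i<L$ cover $\mathcal S$. The guess from the layer containing $M(f)$ then converges to $M(f)$.

### Lower bound

Suppose $\mathcal S^{(L)}\ne\emptyset$ and some $L$-guess procedure is consistent. Choose $M_L\in\mathcal S^{(L)}$. It is thin and is not a point. Slicing along a coordinate axis gives $\operatorname{vol}B(M_L,v)\ge\operatorname{diam}(M_L)(2v)^{d-1}$. Hence $sp\le d-1$, and Lemma 2 is available.

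Start with a window whose base covers $M_L$. For $i=L,\dots,1$, given $M_i\in\mathcal S^{(i)}$ covered by the current base, do the following.

1. Take a sequence in $\mathcal S^{(i-1)}$ converging to a compact $K_i\subsetneq M_i$. Choose $x_i\in M_i\setminus K_i$. Put $\delta_i=\operatorname{dist}(x_i,K_i)/4$ and $\epsilon_i=\min_{j\ge i}\delta_j$.
2. Let $E_n^i$ be the event that some guess is within $\epsilon_i$ of $M_i$. Refine the window by Lemma 2, with $\alpha=1/(L+2)$.
3. Choose $M_{i-1}$ so far along the sequence that the new base covers it and $M_{i-1}\subseteq B(K_i,\delta_i/2)$. By shrinking, refine again so that the base covers $M_{i-1}$ and has top inside $B(K_i,\delta_i)$.

The tops of the bases decrease, so $M_j\subseteq B(K_i,\delta_i)$ whenever $j<i$.

Let $g$ be the last base. For small $a$ and $v$, the hill $f=g+a\phi_{M_0,v}$ lies in the last window and has top $M_0\in\mathcal S$. Define $E_n^0$ as above, with $\epsilon_0=\epsilon_1$. Consistency gives $P_f(E_n^0)\to1$. For $i\ge1$ and large $n$, Lemma 2 gives $P_f(E_n^i)\ge1-\alpha$.

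So with positive probability there are guesses $A_0,\dots,A_L$ with $d_H(A_i,M_i)\le\epsilon_i$. For $j<i$,
$$\operatorname{dist}(x_i,A_i)\le\delta_i,\qquad\operatorname{dist}(x_i,A_j)\ge3\delta_i-\epsilon_j\ge2\delta_i.$$
These $L+1$ guesses are distinct, a contradiction. ∎

## D Theorem 3

### Necessity

Let $\widehat M_n$ be consistent, and fix $\epsilon>0$.

*Step 1: the decomposition.* For $M\in\mathcal S$, choose a finite $Z\subset\mathbb Q^d$ with $d_H(Z,M)<\epsilon/2$. Let $E_n=\{d_H(\widehat M_n,Z)\le\epsilon/2\}$. Apply Lemma 1 with rational hills, the sup-norm and $\alpha=1/2$, to obtain $g,\eta,N$.

Choose rationals $a\in(0,\eta)$ and $w>0$, and a connected finite union $R$ of closed dyadic cubes, such that $M\subset\operatorname{int}R$ and $B(R,w)\subseteq M(g)$. Give $M$ the label $(Z,g,a,N,R,w)$. There are countably many labels.

Fix a label, and let $\mathcal A$ be the set of members that carry it. Put $V=\operatorname{int}R$ and $W=\{x:\operatorname{dist}(x,R)<w\}$. The set $W$ is open and connected. It suffices to show that $d_H(S,Z)\le\epsilon/2$ for every $S$ in the shadow of $(\mathcal A,V)$.

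*Step 2: extending the lock.* We claim that for every $M\in\mathcal A$ and every measurable $u$ with $1_M\le u\le1_W$,
$$P_{g+au}(E_n)\ge1/2\qquad\text{for all }n\ge N. \tag{3}$$

First let $u=1_\Gamma$, where $\Gamma$ is a shape with $M\subseteq\Gamma\subset W$. Then $u$ is an $L^1$ limit of rational hills $\chi_{R',v}$, where $R'$ is the union of the small closed dyadic cubes meeting $\Gamma$. Each $g+a\chi_{R',v}$ lies in the locked window and covers $M$. So (3) follows from (2) and Lemma 4.

Next, a finite union $U$ of closed cubes in $W$ can be joined to $M$ by finitely many polygonal paths in $W$. These paths have volume zero, so (3) holds for $u=1_M+(1-1_M)1_U$.

Finally, the functions $1_U$ are weak-$*$ dense in $\{\rho:0\le\rho\le1_W\}$. To see this, place in each small grid cube inside $W$ a subcube whose volume is the integral of $\rho$ over that cube. Lemma 4 now proves the claim.

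*Step 3: imitating $S$.* Let $S$ be in the shadow, with $(M_j)$ and $c_\delta$ as in Definition 6. Pass to a subsequence along which $1_{M_j}\to\theta$ weak-$*$. Then $0\le\theta\le1_R$. By Lebesgue differentiation, $\theta\le c_\delta$ almost everywhere outside $B(S,\delta)$.

Fix $r>0$ with $B(S,r)\subseteq R$, and put $r_i=2^{-i}r$. Choose positive numbers $a_0,a_1,\dots$ with sum 1 and $a_0+\dots+a_{i-1}\ge c_{r_i}$ for all $i\ge1$. Define
$$u=a_0\phi_{R,w}+\sum_{i\ge1}a_i\chi_{S,r_i}.$$
By Lemma 3, $g+au$ is a hill with top $S$.

We have $\theta\le u\le1_W$ almost everywhere. Indeed, $u=1$ on $S$. For $x\in R\setminus S$, let $i\ge1$ be least with $\operatorname{dist}(x,S)>r_i$. Then $u(x)\ge a_0+\dots+a_{i-1}\ge c_{r_i}$.

Put $\rho=(u-\theta)/(1-\theta)$, with $\rho=0$ where $\theta=1$. The functions $u_j=1_{M_j}+(1-1_{M_j})\rho$ satisfy (3), with the same $N$. They converge weak-$*$ to $\theta+(1-\theta)\rho=u$. By Lemma 4, $u$ satisfies (3) as well. Since $\widehat M_n\to S$ in probability under $P_{g+au}$, it follows that $d_H(S,Z)\le\epsilon/2$.

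### Sufficiency

Let $f\in\mathcal F_0(\mathcal S)$, let $\mu$ be its distribution, and let $\mu_n$ be the empirical measure.

*Step 1: a test for porosity.* Enumerate the dyadic cubes as $Q_1,Q_2,\dots$. For a nonempty collection $\mathcal A$, define
$$D_k(\mu)=\inf_{M\in\mathcal A}\ \max_{i,l\le k}\ \big[\operatorname{vol}(M\cap Q_i)\,\mu(Q_l)-\operatorname{vol}(Q_l)\,\mu(Q_i)\big].$$
This is nondecreasing in $k$.

If $M(f)\in\mathcal A$, then $D_k(\mu)\le0$ for all $k$. This is because $\mu(Q_l)\le\operatorname{vol}(Q_l)\max f$ and $\mu(Q_i)\ge\operatorname{vol}(M(f)\cap Q_i)\max f$.

In the other direction, suppose $D_k(\mu)\le0$ for all $k$. Choose $M_k\in\mathcal A$ for which the maximum in $D_k(\mu)$ is at most $1/k$. Since $\sup_l\mu(Q_l)/\operatorname{vol}(Q_l)=\max f$, every dyadic cube $Q$ satisfies
$$\limsup_k\operatorname{vol}(M_k\cap Q)\le\mu(Q)/\max f.$$
Outside $B(M(f),\delta)$, the ratio $f/\max f$ is bounded away from 1. So $\mathcal A$ is porous off $M(f)$.

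By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely
$$|D_n(\mu_n)-D_n(\mu)|\le2\max_{i\le n}|\mu_n(Q_i)-\mu(Q_i)|=o(n^{-1/4}).$$
So the test $D_n(\mu_n)\le n^{-1/4}$ is eventually passed if $M(f)\in\mathcal A$. It is eventually failed if $\mathcal A$ is not porous off $M(f)$.

*Step 2: accuracy $\epsilon$.* Take the decomposition for $\epsilon$, discarding empty $\mathcal A_i$. Enumerate the triples $(\mathcal A_i,V_i,\gamma)$ with $\gamma>0$ rational. Accept a triple if $\mathcal A_i$ passes the test above and
$$\max\hat f_n-\sup_{x\notin V_i}\hat f_n(x)>\gamma.$$
Among the first $n$ triples, find the first accepted one and return a fixed member of its $\mathcal A_i$. If none is accepted, return $\{0\}$.

By (1) and Step 1, some triple with $M(f)\in\mathcal A_i$ is eventually accepted. Every triple whose shadow omits $M(f)$ is eventually rejected. Only finitely many triples precede the former, so eventually the output and $M(f)$ lie in a common shadow. Their distance is then at most $\epsilon$.

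*Step 3: consistency.* Let $\widehat M_n^k$ be the estimator of Step 2 with $\epsilon=2^{-k}$. Let $\hat k$ be the largest $k\le n$ such that $d_H(\widehat M_n^j,\widehat M_n^{j+1})\le2^{1-j}$ for all $1\le j<k$. For each fixed $k$, eventually $\hat k\ge k$ and
$$d_H\big(\widehat M_n^{\hat k},M(f)\big)\le2^{-k}+\sum_{j\ge k}2^{1-j}=5\cdot2^{-k}.$$
So $\widehat M_n^{\hat k}\to M(f)$ almost surely. ∎

*Proof of Corollary 1.* By Lebesgue differentiation, $\{M\}$ is porous off $S$ exactly when $\operatorname{vol}(M\setminus S)=0$.

Suppose $M$ and $S_j\to K\subsetneq M$ are as in the statement. If $M\in\mathcal A_i$, the shadow of $(\mathcal A_i,V_i)$ contains $M$ and all but finitely many $S_j$. The condition of Theorem 3 then fails for $\epsilon<d_H(K,M)$.

If there is no such sequence, compactness gives, for each $M$ and $\epsilon$, a $\delta>0$ such that the shadow of $(\{M\},\operatorname{int}B(M,\delta))$ lies within $\epsilon/2$ of $M$. These countably many pairs satisfy the condition. ∎

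## E Theorem 4 and Proposition 1

*Proof of Theorem 4.* Suppose $\omega^*$ exists. By (1), $\|\hat f_n-f\|_\infty=O(\omega^*(h_n)+n^{-1/5})$. Define $\widehat A_n$ with $\tau_n=\sqrt{\omega^*(h_n)}+1/\log n$. Then $M(f)\subseteq\widehat A_n$ eventually, and $\inf_{\widehat A_n}f\to\max f$. So $\widehat A_n$ is consistent.

Conversely, let $\widehat M_n$ be consistent. Let $M$ be the segment from $0$ to $e_1$, and let $E_n=\{d_H(\widehat M_n,M)\le1/3\}$. For each $\omega\in\Omega$, apply Lemma 1 with rational hills, the norm $\|\cdot\|_\omega$ and $\alpha=1/2$. Decrease $\eta$ to a rational, and give $\omega$ the label $(g,\eta,N)$. There are countably many labels.

Fix a label, and a rational $w>0$ with $B(M,2w)\subseteq M(g)$. The hill $f_j=g+\phi_{\{0\},w}/j$ is Lipschitz and has top $\{0\}$. Hence $P_{f_j}(E_{n_j})<1/2$ for some $n_j\ge N$. By Lemma 4, there is a rational $v_j\in(0,w]$ such that the same inequality holds for $g+b_j$, where
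$$b_j=\tfrac1j\max\{\phi_{\{0\},w},\ \chi_{M,v_j}\}.$$
The numbers $v_j$ depend only on the label and the estimator.

The function $b_j$ is a rational hill supported in $M(g)$, and $g+b_j$ covers $M$. For every $\omega$ with this label, (2) therefore forces $\|b_j\|_\omega\ge\eta$. Concavity and monotonicity give $\min\{1,t/v_j\}\le\omega(t)/\omega(v_j)$, so
$$\eta\le\|b_j\|_\omega\le\frac1j\Big(1+\frac1{\omega(v_j)}\Big).$$
Thus $\omega(v_j)\le1/(j\eta-1)$ for $j>1/\eta$.

It follows that the supremum $\bar\omega_i(t)$ of the moduli with the $i$th label tends to 0 as $t\to0$. The function $\omega^*=\sum_i2^{-i}\min\{1,\bar\omega_i\}$ has the required properties. ∎

*Proof of Proposition 1.* Suppose a consistent estimator exists, and let $E_n$ be the event that it reports one modal-set. Apply Lemma 1 to $M=\{0\}$, with Lipschitz hills, the sup-norm and $\alpha=1/2$. Choose $w$ with $B(\{0\},5w)\subseteq M(g)$. Let $x=3we_1$, and let $\sigma$ be the segment from $0$ to $x$. Put
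$$b=\tfrac\eta2\max\{\phi_{\{0\},w},\phi_{\{x\},w}\},\qquad b_v=\max\{b,\tfrac\eta2\chi_{\sigma,v}\}\quad(0<v\le w).$$
Each $g+b_v$ lies in the locked window and covers $\{0\}$, and $b_v\to b$ in $L^1$ as $v\to0$. Hence $P_{g+b}(E_n)\ge1/2$ for all $n\ge N$. But $g+b$ has exactly two modal-sets, $\{0\}$ and $\{x\}$, which contradicts consistency. ∎
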